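\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\var{\mathop{\rm Var}}
\def\tr{\mathop{\rm tr}}
\def\bbe{\mathbb E}
\def\bbz{\mathbb Z}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{rmk}[lem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Iterated Jackknife Lower Bounds Characterize Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Banach space valued functions of $n$ independent random variables, the Efron-Stein inequality is known to hold, up to a constant, exactly in the spaces of type 2. We ask where the other iterated jackknife bounds of Bousquet and Houdr\'e hold. On sums, their lower bounds only express cotype 2. We show that each of them nevertheless forces the space to be isomorphic to a Hilbert space. We also find the exact order of the loss in $L_p$ and in the Schatten classes, e.g., $n^{1/3}$ for $L_1$ and for the trace norm, and prove that a randomized form of the bounds holds precisely in the spaces of finite cotype.
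\end{abstract}

\section{Introduction}

Many statistics, such as estimators of a density or of a covariance operator, take their values in a normed space $B$ which is not Euclidean. Their dispersion is then measured by $\var S=\bbe\|S-\bbe S\|^2$. This note is concerned with how much the jackknife and its iterates say about that quantity.

We start from what is known. Let $S$ be a square integrable real function of independent random variables $X_1,\dots,X_n$. Write $S_i$ for its value when $X_i$ is resampled, and $S_{ij}$ when both $X_i$ and $X_j$ are. The first two jackknives have expectations
\[
\bbe J_1=\frac12\sum_i\bbe(S-S_i)^2,\qquad
\bbe J_2=\frac14\sum_{i\ne j}\bbe(S-S_i-S_j+S_{ij})^2,
\]
and they satisfy
\begin{equation}\label{two}
\bbe J_1-\frac12\bbe J_2\le\var S\le\bbe J_1.
\end{equation}
On the right is the Efron-Stein inequality \cite{ES}. The left-hand side is the second of a sequence of alternating bounds, one for each order $r\ge1$. These were proved by Houdr\'e \cite{H} for symmetric statistics of iid variables, after a Gaussian version in \cite{HK}, and by Bousquet and Houdr\'e \cite{BH} in general.

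Now let $S$ take its values in $B$, replace squares by squared norms, and allow a constant which does not depend on $n$. The two halves of \eqref{two} become
\begin{align}
\var S&\le C\,\bbe J_1,\label{up}\\
\bbe J_1&\le C\Big(\var S+\frac12\bbe J_2\Big).\label{low}
\end{align}
Applied to sums of independent vectors, \eqref{up} says that $B$ has type 2. Whether type 2 is also sufficient was Enflo's problem, solved affirmatively by Ivanisvili, van Handel and Volberg \cite{IVV}. Jackknife bounds for Banach space valued variables are also considered, in connection with Rademacher and Enflo type, by Deslandes and Houdr\'e \cite{DH}. The plain reversal of \eqref{up} is false even for real $S$. For this reason, the nonlinear form of cotype found by Mendel and Naor \cite{MN} involves increments at two scales on a discrete torus, while reverse inequalities on the discrete cube, such as those of Eskenazis and Ivanisvili \cite{EI}, restrict the degree of $S$.

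Inequality \eqref{low} is a reversal which is true for every real $S$. On sums, $J_2$ vanishes and \eqref{low} says that $B$ has cotype 2. It is therefore natural to ask whether \eqref{low} is to cotype 2 what \eqref{up} is to type 2. We have not seen this question raised, and our purpose is to answer it.

The answer is negative. In Section 2 we show that \eqref{low} alone, and likewise any single bound of order $r\ge2$, holds if and only if $B$ is isomorphic to a Hilbert space. In particular, the lower bound implies the upper one. If $C$ is the best constant in \eqref{low}, then the Banach-Mazur distance $d(B)$ from $B$ to a Hilbert space satisfies
\[
\sqrt C\le d(B)\le C\sqrt{2C-1},
\]
and both exponents, $1/2$ and $3/2$, are optimal. In Section 3 we let $C$ depend on $n$. In $L_p$ and in the Schatten class $\mathcal S_p$, $1\le p\le2$, its exact order is $n^{(2-p)/(2+p)}$, and using more jackknives does not lower it. In Section 4 we replace the sums of squared norms by Rademacher averages, as in Pisier's inequality \cite{P86}. The bounds of all orders then hold if $B$ has finite cotype, and each of them fails by a factor of order $(\log n)^2$ otherwise. For $r=1$ this last result is due to \cite{P86}, \cite{T} and \cite{IVV}.

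\section{Iterated Jackknife Bounds In Banach Spaces}

In what follows, $B\ne\{0\}$ is a real Banach space, $[n]=\{1,\dots,n\}$, $X=(X_1,\dots,X_n)$ has independent coordinates, $\tilde X$ is an independent copy of $X$, and $S=S(X)$ is a Bochner square integrable $B$-valued statistic. For $A\subset[n]$, let $S_A$ be obtained from $S$ by substituting $\tilde X_i$ for $X_i$ for all $i\in A$. Set
\begin{equation}\label{defJ}
\Delta_IS=\sum_{A\subset I}(-1)^{|A|}S_A,\qquad
J_k=\frac{k!}{2^k}\sum_{|I|=k}\|\Delta_IS\|^2 .
\end{equation}
For real $S$, $\bbe J_k$ is the expected iterated jackknife of \cite{BH}, by formula (2.6) there. Write
\[
U_0=\var S,\qquad U_k=\frac{\bbe J_k}{k!},\quad k\ge1,
\]
so that $U_k=0$ for $k>n$. With its negative terms moved to the other side, and with a constant $C$, the bound of order $r\ge1$ reads
\begin{equation}\label{Br}
U_{r-1}+U_{r-3}+\cdots\le C\,(U_r+U_{r-2}+\cdots),
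\end{equation}
where the sums run over non-negative indices. It bounds the variance from above if $r$ is odd, and from below if $r$ is even.

Let $C_{r,n}(B)$ be the least $C$ such that \eqref{Br} holds for all $B$-valued statistics of $n$ independent variables. It is non-decreasing in $n$, and it is at least $1$, as is seen on a fixed vector multiplied by a random sign. Let $C_r(B)=\sup_nC_{r,n}(B)$. Finally, $d(B)\in[1,\infty]$ is the infimum of those $D$ for which some Hilbertian norm satisfies $|x|\le\|x\|\le D|x|$ on $B$. Applying \cite[Theorem 2.1]{BH} to each coordinate in an orthonormal basis shows that $C_r=1$ for a Hilbert space. Hence
\begin{equation}\label{easy}
C_r(B)\le d(B)^2 .
\end{equation}

Our examples are functions of a uniform random point $\eps$ of $\{-1,1\}^n$. We identify $f:\{-1,1\}^n\to B$ with its multilinear extension, denote its partial derivatives by $\partial_if$, and put $\partial_I=\prod_{i\in I}\partial_i$ and $\eps_I=\prod_{i\in I}\eps_i$. Note that $\partial_i^2=0$. With $\|Y\|_2=(\bbe\|Y\|^2)^{1/2}$, let
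\[
V_k(f)=\sum_{|I|=k}\|\partial_If\|_2^2,\quad k\ge0 .
\]
For $S=f(\eps)$ we have
\begin{equation}\label{cube}
\Delta_IS=\prod_{i\in I}(\eps_i-\tilde\eps_i)\;\partial_If(\eps).
\end{equation}
Thus $U_k=V_k(f)$ for $k\ge1$, and also for $k=0$ if $\bbe f=0$.

\begin{thm}\label{main}
Let $r\ge2$. Then $C_r(B)<\infty$ if and only if $B$ is isomorphic to a Hilbert space, and $C_r(B)=1$ if and only if $B$ is a Hilbert space. Moreover,
\begin{equation}\label{dist}
\sqrt{C_2(B)}\le d(B)\le C_2(B)\sqrt{2C_2(B)-1}.
\end{equation}
\end{thm}

\begin{proof}
By \eqref{easy}, it remains to bound $d(B)$ when $C=C_r(B)$ is finite. Given $x_1,\dots,x_N\in B$ and independent standard normal variables $g_m$, let
\[
G=\bbe\Big\|\sum_{m=1}^Ng_mx_m\Big\|^2,\qquad Q=\sum_{m=1}^N\|x_m\|^2 .
\]
Kwapie\'n's theorem \cite{K}, in its Gaussian form (see \cite[Section 7.3]{HNVW}), states that if $Q\le aG$ and $G\le bQ$ for all finite sequences in $B$, then $d(B)\le\sqrt{ab}$. We apply \eqref{Br} to two centered functions with Gaussian coefficients, for each value of these coefficients, and then average over them.

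The first function is $\sum_mg_m\eps_mx_m$. For it, the average of $(V_0,V_1,V_2,\dots)$ is
\begin{equation}\label{test1}
(G,\ Q,\ 0,\ 0,\dots).
\end{equation}
For the second, take an integer $h\ge2$ and index $n=h^N$ signs by the grid $[h]^N$. Let $\mathcal L_m$ be the set of the $h^{N-1}$ lines of the grid which are parallel to the $m$th axis. With independent standard normal variables $g_\ell$, let
\[
f(\eps)=\sum_{m=1}^N\Big(\sum_{\ell\in\mathcal L_m}g_\ell\,\eps_\ell\Big)x_m .
\]
Fix $\eps$. The coefficients of $x_1,\dots,x_N$ are independent centered normal variables of variance $h^{N-1}$, so $\bbe_g\|f\|^2=h^{N-1}G$. A point $i$ lies on exactly one line of each direction, so $\bbe_g\|\partial_if\|^2=G$. A set $I$ of two or more points lies on at most one line. Thus $\bbe_g\|\partial_If\|^2$ is $\|x_m\|^2$ if $I$ is contained in a line of $\mathcal L_m$, and is $0$ if $I$ is contained in no line. The average of $(V_0,V_1,V_2,\dots)$ is therefore
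\begin{equation}\label{test2}
h^{N-1}\left(G,\ hG,\ \binom h2Q,\ \binom h3Q,\dots\right).
\end{equation}

If $r\ge3$ is odd, \eqref{test1} gives $G\le CQ$, and \eqref{test2} with $h=2$ gives $G+Q\le2CG$. Hence $d(B)^2\le C(2C-1)$.

If $r$ is even, \eqref{test1} gives $Q\le CG$, and \eqref{test2} gives
\[
(h-C)\,G\le CM_hQ,\qquad M_h=\binom h2+\binom h4+\cdots+\binom hr .
\]
Choose $h=\lfloor2C\rfloor$. Then $h\ge2$ and $h>C$, so that
\[
d(B)^2\le\frac{C^2M_h}{h-C}.
\]
The right-hand side is finite, and it equals $1$ when $C=1$. Finally, if $r=2$,
\[
2M_h-2(2C-1)(h-C)=(h-2C)(h-2C+1)\le0,
\]
which proves \eqref{dist}.
\end{proof}

\begin{rmk}
(i) For $B=\ell_\infty^N$, the function $\sum_{i\le N}\eps_ie_i$ shows that $C_2(B)\ge N$. Since $d(B)\le\sqrt N$, the first inequality in \eqref{dist} is then an equality. The optimality of the second is the object of Theorem~\ref{sharp}.

(ii) The jackknives could also be defined by conditional expectations, replacing $2^{-k}\|\Delta_IS\|^2$ by $\|D_IS\|^2$, where $D_IS=\bbe(\Delta_IS\mid X)$. As $\Delta_IS=\Delta_ID_IS$, this changes $\bbe J_k$ by a factor of at most $2^k$. It changes nothing in a Hilbert space or on the cube, so Theorem~\ref{main} holds as stated for that definition too.
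\end{rmk}

\section{The Order Of The Constants}

Let us now measure the failure of \eqref{Br} outside Hilbert spaces. Recall that $B$ has type $p\in[1,2]$, respectively cotype $q\in[2,\infty)$, if for all finite sequences
\[
\Big\|\sum_i\eps_ix_i\Big\|_2\le c\Big(\sum_i\|x_i\|^p\Big)^{1/p},\quad\text{resp.}\quad
\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le c\Big\|\sum_i\eps_ix_i\Big\|_2 .
\]
For $1\le p<\infty$, both $L_p=L_p[0,1]$ and $\mathcal S_p$ have type $\min(p,2)$ and cotype $\max(p,2)$; see \cite{HNVW} and \cite{TJ}. In this section $c$ denotes a constant which may change from line to line and, unless otherwise stated, depends only on $B$, $p$ and $q$.

Two known results will be used. First, let $\delta$ be an independent copy of $\eps$, let $\nabla f=\sum_i\delta_i\partial_if(\eps)$, and let $P_n(B)\ge1$ be the best constant in
\begin{equation}\label{pisier}
\|f-\bbe f\|_2\le P_n(B)\|\nabla f\|_2,\qquad f:\{-1,1\}^n\to B .
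\end{equation}
Then $P_n(B)=O(\log n)$ uniformly in $B$ \cite[Lemma 7.3]{P86}, and $\sup_nP_n(B)$ is finite when $B$ has finite cotype \cite[Theorem 1.5]{IVV}. By H\"older's inequality, it follows that in a space of type $p$ and finite cotype,
\begin{equation}\label{poinc}
\|f-\bbe f\|_2^2\le c\,n^{2/p-1}V_1(f).
\end{equation}
Second, if $B$ has type $p>1$, then Pisier's $K$-convexity theorem \cite{P82} asserts that
\begin{equation}\label{Kconv}
\Big\|\sum_i\eps_i\,\bbe\partial_if\Big\|_2\le c\|f\|_2 .
\end{equation}

The usual symmetrization carries inequalities from the cube to arbitrary statistics. Given $(X,\tilde X)$, define a function on the cube by
\[
F(\eps)=S_{\{i:\,\eps_i=-1\}}-\bbe S .
\]
For fixed $\eps$, exchanging $X_i$ and $\tilde X_i$ whenever $\eps_i=-1$ preserves the law of $(X,\tilde X)$. This exchange turns $S-\bbe S$ into $F(\eps)$, and it turns $2^{-|I|}\Delta_IS$ into $\eps_I\partial_IF(\eps)$, simultaneously for all $I\ne\emptyset$. Moreover, $F(\eps)-F(-\eps)$ has the law of $S(X)-S(\tilde X)$. Hence
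\begin{equation}\label{transfer}
\bbe V_k(F)=2^{-k}U_k\quad(k\ge0),\qquad
\var S\le4\,\bbe\|F-\bbe_\eps F\|^2 .
\end{equation}

Our first lemma trades one constant against the other, by letting only a fraction of the variables vary.

\begin{lem}\label{thin}
Let $0<\theta\le1$. Assume that $V_1(f)\le aV_0(f)+bV_2(f)$ for all $B$-valued functions on cubes of dimension at most $\lceil\theta n\rceil$. Then every $B$-valued statistic of $n$ variables satisfies
\[
U_k\le\frac{2a}\theta\,U_{k-1}+\theta b\,U_{k+1},\qquad k\ge1 .
\]
In particular, $C_{r,n}(B)\le2a/\theta+\theta b$ for all even $r$.
\end{lem}

\begin{proof}
Fix $k$, and let $t=\theta/k$ and $s=\lceil tn\rceil$. Given $f$ on $\{-1,1\}^n$, apply the assumption to a uniformly chosen set of $s$ variables, the others being frozen, and average. This gives
\[
\frac snV_1(f)\le aV_0(f)+b\,\frac{s(s-1)}{n(n-1)}V_2(f),
\]
the last term being absent if $n=1$. Hence $V_1(f)\le t^{-1}aV_0(f)+2tbV_2(f)$. Take $f=\partial_IF$ and sum over $|I|=k-1$ to get
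\[
kV_k(F)\le\frac{ka}\theta V_{k-1}(F)+(k+1)\theta b\,V_{k+1}(F).
\]
The first claim follows from \eqref{transfer} and $k+1\le2k$. The second follows by summing over the odd $k<r$.
\end{proof}

\begin{lem}\label{base}
Let $B$ have type $p>1$ and cotype $q$, or let $B$ be $L_1$ or $\mathcal S_1$ and $(p,q)=(1,2)$. Then, for all $f:\{-1,1\}^s\to B$,
\[
V_1(f)\le c\left(s^{1-2/q}V_0(f)+s^{2/p-1}V_2(f)\right).
\]
\end{lem}

\begin{proof}
Let $v_j=\bbe\partial_jf$, $\sigma^2=\sum_j\|v_j\|^2$ and $\rho^2=\sum_j\|\partial_jf-v_j\|_2^2$. Then $V_1(f)\le2\sigma^2+2\rho^2$, and \eqref{poinc}, applied to each $\partial_jf$, gives
\begin{equation}\label{rho}
\rho^2\le c\,s^{2/p-1}V_2(f).
\end{equation}
If $p>1$, then H\"older's inequality, cotype and \eqref{Kconv} give
\begin{equation}\label{sigma}
\sigma^2\le c\,s^{1-2/q}V_0(f),
\end{equation}
and we are done.

In $L_1$ and $\mathcal S_1$, \eqref{Kconv} fails. We show instead that
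\begin{equation}\label{riesz}
\sigma\le3\|f\|_2+2\rho ,
\end{equation}
which suffices by \eqref{rho}. The tool is a Riesz product with imaginary coefficients, a device going back to Salem and Zygmund \cite{SZ}. Consider $\mathcal S_1$, and assume $\sigma>0$. By means of the real-linear isometry $v\mapsto\frac12\left(\begin{smallmatrix}0&v\\v^*&0\end{smallmatrix}\right)$, we may assume that $f$ has self-adjoint values. The self-adjoint operators $u_j=\sigma^{-1}\|v_j\|\,{\rm sign}(v_j)$ satisfy $\sum_j\|u_j\|_{\rm op}^2=1$ and $\sum_j\tr(u_jv_j)=\sigma$. Let
\[
R_0=1,\qquad R_j=R_{j-1}(1+{\rm i}\,\eps_ju_j).
\]
Then $\bbe R_j=1$ and $\|R_j\|_{\rm op}\le\prod_l(1+\|u_l\|_{\rm op}^2)^{1/2}\le\sqrt e<2$. Since $R_s-1={\rm i}\sum_j\eps_jR_{j-1}u_j$, and $R_{j-1}$ does not depend on $\eps_j$,
\begin{align*}
-{\rm i}\,\bbe\tr\big((R_s-1)f\big)&=\sum_j\bbe\tr(R_{j-1}u_j\,\partial_jf)\\
&=\sigma+\sum_j\bbe\tr\big(R_{j-1}u_j(\partial_jf-v_j)\big).
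\end{align*}
The left-hand side has modulus at most $3\|f\|_2$. By the Cauchy-Schwarz inequality, the last sum has modulus at most $2\rho$. This proves \eqref{riesz}. For $L_1$, replace operators by functions and the trace by the integral.
\end{proof}

\begin{thm}\label{growth}
For $1\le p\le2\le q<\infty$, let
\[
\gamma=\max\left(\frac{q-p}{q+p},\ 1-\frac2q\right).
\]
If $B$, $p$, $q$ are as in Lemma~\ref{base}, then $C_{r,n}(B)\le c\,n^\gamma$ for all $n$ and all even $r$. The space $\ell_p(\ell_q)$, which has type $p$ and cotype $q$, satisfies $C_{r,n}(\ell_p(\ell_q))\ge n^\gamma/8$ for all $n$ and all even $r$.
\end{thm}

\begin{proof}
Let $\beta=\min(1,pq/(p+q))$. If $\beta<1$, then $\gamma=(q-p)/(q+p)$, and if $\beta=1$, then $\gamma=1-2/q$. In both cases $2\beta/p-1\le1-2\beta/q=\gamma$. Take $\theta=n^{\beta-1}$, so that $\lceil\theta n\rceil\le2n^\beta$. By Lemma~\ref{base}, we may apply Lemma~\ref{thin} with $a=cn^{\beta(1-2/q)}$ and $b=cn^{\beta(2/p-1)}$. We obtain
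\begin{equation}\label{three}
U_k\le c\,n^\gamma(U_{k-1}+U_{k+1}),\qquad k\ge1,
\end{equation}
and the upper bound follows.

For the lower bound, $\sum_{i\le n}\eps_ie_i\in\ell_q$ gives $C_{r,n}\ge n^{1-2/q}$, which settles the case $\beta=1$. If $\beta<1$, let
\[
N=\lfloor n^\beta\rfloor,\qquad h=\lfloor N^{1/p+1/q-1}\rfloor,\qquad\tau=N^{2/p-1}.
\]
Then $hN\le n$ and $1\le h\le\tau$. Index the signs by $[h]\times\bbz_N$. Each $\omega\in\bbz_N^h$ partitions this set into the $N$ blocks $T_z(\omega)=\{(m,z+\omega_m):m\in[h]\}$, $z\in\bbz_N$. Give $\bbz_N^h$ the uniform probability, and define $f$ with values in $L_p(\bbz_N^h;\ell_q^N)$, which embeds isometrically in $\ell_p(\ell_q)$, by
\[
f(\eps)(\omega)=\big(\eps_{T_z(\omega)}\big)_{z\in\bbz_N}.
\]
Then $\bbe f=0$ and $V_0(f)=N^{2/q}$. For $|I|=k\ge1$, the vector $\partial_If(\eps)(\omega)$ has norm $1$ if $I$ lies in a block, and it vanishes otherwise. The former event has probability $N^{1-k}$ for the $\binom hkN^k$ sets whose points have distinct first coordinates, and probability $0$ for the other sets. Thus
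\[
V_k(f)=\binom hkN^kN^{2(1-k)/p}=N\binom hk\tau^{1-k}.
\]
Consequently $V_1(f)=hN\ge N^{1/p+1/q}/2$, whereas
\[
\sum_{k\ge2}V_k(f)\le\frac{Nh^2}\tau\sum_{k\ge2}\frac1{k!}\le N^{2/q}.
\]
For even $r$, this gives $C_{r,n}\ge N^{1/p-1/q}/4\ge n^\gamma/8$.
\end{proof}

\begin{cor}\label{Lp}
Let $B=L_p$ or $B=\mathcal S_p$, $1\le p<\infty$. Then, up to constants depending only on $p$,
\[
C_{r,n}(B)\asymp
\begin{cases}
n^{(2-p)/(2+p)}&\text{if $r$ is even and $p\le2$,}\\
n^{2/p-1}&\text{if $r$ is odd and $p\le2$,}\\
n^{1-2/p}&\text{if $r\ge2$ and $p\ge2$.}
\end{cases}
\]
\end{cor}

\begin{proof}
Both spaces contain $\ell_p(\ell_2)$, and so $\ell_p$, isometrically. For $L_p$, use Gaussian variables on disjoint intervals. For $\mathcal S_p$, use block diagonal matrices with one non-zero row in each block. The case of even $r$ thus follows from Theorem~\ref{growth} and the examples in its proof.

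For odd $r$, the upper bounds follow from \eqref{three} for even $k$, together with $U_0\le cn^{2/\min(p,2)-1}U_1$, which comes from \eqref{poinc} and \eqref{transfer}. The lower bound for $p\le2$ is given by $\sum_i\eps_ie_i\in\ell_p$. For $p\ge2$ and $n\ge2$, let $m=\lfloor n/2\rfloor$ and $f=\sum_{i,j\le m}\eps_i\eps_{m+j}e_{ij}\in\ell_p^{m^2}$. Then $V_1(f)=2m^{1+2/p}$, $V_2(f)=m^2$, and $V_k(f)=0$ for $k\ge3$.
\end{proof}

The same estimates show that the exponent $3/2$ in \eqref{dist} cannot be lowered.

\begin{thm}\label{sharp}
For every power $N$ of $2$, there is an $N$-dimensional space $B$ with $d(B)\ge N^{1/4}/\sqrt2$ and $C_2(B)\le cN^{1/6}$, where $c$ is universal.
\end{thm}

\begin{proof}
Let $B$ consist of the real functions on the group $\bbz_2^m$, $2^m=N$, equipped with the uniform probability. With $\hat v$ the sequence of Walsh coefficients of $v$, set
\[
\|v\|^2=\|v\|_{L_{3/2}}^2+N^{1/6}\|\hat v\|_{\ell_4}^2 .
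\]
The $N$ characters have squared norm $1+N^{1/6}$, and the $N$ functions $\sqrt N\,{\bf 1}_{\{x\}}$ have squared norm $2N^{-1/3}$. These two bases differ by an orthogonal matrix, so they have the same sum of squares in any Hilbertian norm. Hence $d(B)^2\ge N^{1/2}/2$.

Split $V_k=V_k'+V_k''$ and $U_k=U_k'+U_k''$ according to the two terms of the norm. Let $f$ be defined on a cube of any dimension, and let $v_j=\bbe\partial_jf$. By \eqref{sigma} in $L_{3/2}$,
\begin{equation}\label{lin}
\sum_j\|v_j\|_{L_{3/2}}^2\le cV_0'.
\end{equation}
Since $N^{-1/6}\|v\|_{L_2}\le\|v\|_{L_{3/2}}\le\|v\|_{L_2}$, the Efron-Stein inequality in $L_2$ gives $\sum_j\bbe\|\partial_jf-v_j\|^2_{L_{3/2}}\le2N^{1/3}V_2'$. Thus $V_1'\le c(V_0'+N^{1/3}V_2')$, and Lemma~\ref{thin} with $\theta=N^{-1/6}$ yields
\[
U_1'\le cN^{1/6}(U_0'+U_2').
\]
Next, $\|\hat v\|_{\ell_4}\le\|\hat v\|_{\ell_3}\le\|v\|_{L_{3/2}}$ by the Hausdorff-Young inequality. Using \eqref{lin} for the means, and \eqref{rho} in the type 2 space $\ell_4$ for the remainders, we get $V_1''\le c(N^{1/6}V_0'+V_2'')$. By \eqref{transfer},
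\[
U_1''\le c(N^{1/6}U_0'+U_2'').
\]
Adding the last two displayed inequalities completes the proof.
\end{proof}

\section{Relationship With Pisier's Inequality}

The right-hand side of \eqref{pisier} suggests a second way of extending the jackknives to $B$. With $\delta^1,\delta^2,\dots$ independent uniform sign vectors, independent of everything else, set
\[
J_k^*=\frac1{2^k}\,\bbe_\delta\Big\|\sum_{i_1,\dots,i_k\ {\rm distinct}}\delta^1_{i_1}\cdots\delta^k_{i_k}\,\Delta_{\{i_1,\dots,i_k\}}S\Big\|^2 .
\]
In a Hilbert space, $J_k^*=J_k$. Let $C^*_{r,n}(B)\ge1$ be the best constant in \eqref{Br} when each $J_k$ is replaced by $J_k^*$. On the cube, let $\nabla^0f=f$ and
\[
\nabla^kf=\sum_{i_1,\dots,i_k}\delta^1_{i_1}\cdots\delta^k_{i_k}\,\partial_{i_1}\cdots\partial_{i_k}f .
\]
The argument leading to \eqref{transfer}, with the signs $\eps_i$ absorbed into the $\delta^l_i$, gives
\begin{equation}\label{transfer2}
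\bbe\|\nabla^kF\|^2=2^{-k}\bbe J_k^* .
\end{equation}
Moreover, if $S=f(\eps)$, then \eqref{cube} implies
\begin{equation}\label{comp}
2^{-k}\|\nabla^kf\|_2^2\le\bbe J_k^*\le2^k\|\nabla^kf\|_2^2 .
\end{equation}
Here the first inequality is Jensen's inequality in $\tilde\eps$, and the second is the contraction principle applied to each $\delta^l$ in turn.

The next lemma bounds the gradient by the function and its second derivative. Gaussian estimates of this kind, obtained from Poincar\'e inequalities, are known in Malliavin calculus; see \cite{PV} and \cite{AMR}. The interpolation in the proof is the one behind Pisier's bound on $P_n(B)$, stopped halfway so that no logarithm appears.

\begin{lem}\label{landau}
For every Banach space $B$ and every $f:\{-1,1\}^n\to B$,
\[
\|\nabla f\|_2\le4\|f\|_2+3P_n(B)\|\nabla^2f\|_2 .
\]
\end{lem}

\begin{proof}
Let $v_i=\bbe\partial_if$ and $g=f-\sum_i\eps_iv_i$. Fix $0\le u<1$, and take independent uniform sign vectors $\eps'$ and $\delta$. Independently for each $i$, let $\eps_i=\eps_i'$ with probability $u$, and $\eps_i=\delta_i$ otherwise. Then $\eps$ is uniform, $\bbe(\eps_i'\mid\eps)=u\eps_i$ and $\bbe(\delta_i\mid\eps)=(1-u)\eps_i$. Since $\partial_ig$ is multilinear and does not involve the $i$th variable,
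\[
\bbe\Big(\sum_i\delta_i\partial_ig(\eps')\,\Big|\,\eps\Big)=(1-u)\frac d{du}g(u\eps).
\]
Integrating over $0\le u\le1/2$ gives $\|g(\eps/2)-g(0)\|_2\le\|\nabla g\|_2$. Now
\[
g(\eps/2)-g(0)=f(\eps/2)-f(0)-\frac12\sum_i\eps_iv_i,
\]
and $\|f(u\eps)\|_2\le\|f\|_2$ because $f(u\eps)=\bbe(f(\eps')\mid\eps)$. Therefore
\begin{equation}\label{half}
\Big\|\sum_i\eps_iv_i\Big\|_2\le4\|f\|_2+2\|\nabla g\|_2 .
\end{equation}
To conclude, note that $\nabla f=\sum_i\delta_iv_i+\nabla g$, and that \eqref{pisier}, applied to $\nabla f$ for each fixed $\delta$, gives $\|\nabla g\|_2\le P_n(B)\|\nabla^2f\|_2$.
\end{proof}

\begin{thm}\label{random}
Let $r\ge1$. If $B$ has finite cotype, then $\sup_nC^*_{r,n}(B)<\infty$. Otherwise $C^*_{r,n}(B)\asymp(\log n)^2$ for $n\ge2$, up to constants depending only on $r$.
\end{thm}

\begin{proof}
Write $P=P_n(B)$. Lemma~\ref{landau}, applied to $\nabla^{k-1}F$ for fixed $X$, $\tilde X$ and $\delta^1,\dots,\delta^{k-1}$, gives
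\[
\bbe\|\nabla^kF\|^2\le32\,\bbe\|\nabla^{k-1}F\|^2+18P^2\,\bbe\|\nabla^{k+1}F\|^2,\qquad k\ge1 .
\]
Also, $\var S\le4P^2\bbe\|\nabla F\|^2$ by \eqref{pisier} and \eqref{transfer}. In view of \eqref{transfer2}, we get $C_{r,n}^*(B)\le c_rP^2$, which proves both upper bounds.

Assume now that $B$ does not have finite cotype. By the Maurey-Pisier theorem \cite{MP}, $B$ contains the spaces $\ell_\infty^m$ almost isometrically, and so it contains a $2$-isomorphic copy of every finite-dimensional space. We may therefore choose the norm in our examples. We may also assume that $L=\frac12\log n\ge2$. The building block is a smoothed version of Talagrand's example \cite[Section 6]{T}.

Let $\nu$ be the probability measure $dt/(Lt)$ on $[1/n,1/\sqrt n]$, whose density is at most $n/L$. For $y\in\{-1,1\}^n$ and $T\subset[n]$, put $\eta_i=(1-\eps_iy_i)/2$ and
\[
b_{T,y}(\eps)=\int\prod_{i\in T}(1-t\eta_i)\,\nu(dt).
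\]
We claim that
\begin{equation}\label{bump}
\bbe\max_y|\nabla^kb_{T,y}|^2\le\frac{c_k}{L^2},\qquad k\ge1 .
\end{equation}
Indeed, let $s=\sum_{i\in T}\eta_i$ and $w_i=ty_i/(2-2t\eta_i)$. Then
\begin{align*}
\nabla^k\prod_{i\in T}(1-t\eta_i)
&=(1-t)^s\sum_{i_1,\dots,i_k\in T\ {\rm distinct}}\ \prod_{l=1}^k\delta^l_{i_l}w_{i_l}\\
&=(1-t)^s\sum_\pi\mu(\pi)\prod_{A\in\pi}\Big(\sum_{i\in T}w_i^{|A|}\prod_{l\in A}\delta_i^l\Big),
\end{align*}
by M\"obius inversion over the partitions $\pi$ of $[k]$, where
\[
\mu(\pi)=\prod_{A\in\pi}(-1)^{|A|-1}(|A|-1)!.
\]
Let $Z=\sqrt n+\sum_{l\le k}|\sum_{i\in T}\delta_i^l\eps_i|$, which does not depend on $y$. As $t\le1/2$, we have $|w_i|\le t$ and $|w_i-t\eps_i/2|\le2t\eta_i$. So the factor attached to $A$ has modulus at most $t(Z+2s)$ if $|A|=1$, and at most $nt^{|A|}\le(tZ)^{|A|}$ if $|A|\ge2$. It follows that
\[
|\nabla^kb_{T,y}|\le\frac{c_k}L\int_0^{1/\sqrt n}e^{-ts}t^{k-1}(Z^k+s^k)\,dt
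\le\frac{c_k}L\left(\Big(\frac Z{\sqrt n}\Big)^k+(k-1)!\right).
\]
The last bound is free of $y$, and Khintchine's inequality gives \eqref{bump}.

If $r$ is odd, take $f=(b_{[n],y})_y$ with the supremum norm. At $y=\eps$ we have $b_{[n],y}(\eps)=1$ and $b_{[n],y}(-\eps)=\int(1-t)^n\nu(dt)\le1/L$. Hence $\|f(\eps)-f(-\eps)\|\ge1/2$ and $\var f\ge1/16$. By \eqref{comp} and \eqref{bump}, $\bbe J_k^*\le c_k/L^2$ for all $k\ge1$. So $C^*_{r,n}(B)\ge L^2/c_r$.

If $r$ is even, write $b_{j,y}=b_{[n]\setminus\{j\},y}$ and take
\[
f=\frac1n\,(\eta_j\,b_{j,y})_{y,j},\qquad\text{with the norm }\ \|(a_{y,j})\|=\max_y\sum_{j=1}^n|a_{y,j}| .
\]
First, with $s=\sum_{i\le n}\eta_i$,
\[
\frac1n\sum_j\eta_jb_{j,y}=\frac1n\int s(1-t)^{s-1}\nu(dt)\le\frac1L,
\]
so that $\var f\le4/L^2$. Next, as $b_{j,y}$ does not depend on $\eps_j$,
\[
\nabla^k(\eta_jb_{j,y})=\eta_j\nabla^kb_{j,y}-\frac{y_j}2\sum_{l=1}^k\delta_j^l\,\nabla^{k-1}_{(l)}b_{j,y},
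\]
where $\nabla^{k-1}_{(l)}$ is formed with the $k-1$ sign vectors other than $\delta^l$. For $k\ge2$, \eqref{bump} and the triangle inequality give $\|\nabla^kf\|_2\le c_k/L$. For $k=1$ and $y=\eps$, the right-hand side equals $-y_j\delta_j^1/2$ for every $j$, so $\|\nabla f\|\ge1/2$. By \eqref{comp}, we again obtain $C^*_{r,n}(B)\ge L^2/c_r$.
\end{proof}

We can now return to the question of the introduction. To obtain a cotype counterpart of \eqref{up}, it is enough to randomize the second jackknife in \eqref{low}.

\begin{cor}
A Banach space has cotype 2 if and only if there is a constant $C$ such that, for all $n$ and all statistics $S$ with values in it,
\[
\bbe J_1\le C\Big(\var S+\frac12\bbe J_2^*\Big).
\]
\end{cor}

\begin{proof}
Cotype 2 gives $J_1\le cJ_1^*$, and Theorem~\ref{random} applies with $r=2$. For the converse, take $S=\sum_i\eps_ix_i$.
\end{proof}

\begin{rmk}
Among the spaces which have no type $p>1$, the upper bound in Theorem~\ref{growth} covers only $L_1$, $\mathcal S_1$ and their subspaces. In any space of cotype 2, \eqref{half} and \eqref{rho} give $V_1\le c(V_0+s^2V_2)$ in dimension $s$, since $\|\nabla g\|_2\le\sqrt s\,\rho$. Lemma~\ref{thin} with $\theta=n^{-1/2}$ then yields $C_{r,n}(B)\le c\sqrt n$ for even $r$. We do not know whether the order $n^{1/3}$ of $L_1$ is the worst possible under cotype 2.
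\end{rmk}

\end{document}
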